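# ON THE MAXIMAL ORDER OF NEWTON-TYPE METHODS WITH MEMORY IN INFINITE-DIMENSIONAL BANACH SPACES UNDER A GAMMA-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The King–Werner method uses one value of an operator $F$ and one value of $F'$ per step. By reusing the previous derivative, it raises Newton's order $2$ to $1+\sqrt2$. We prove that this gain from memory disappears when more derivative values are used. The setting is any infinite-dimensional real Banach space, with analytic operators satisfying Smale's gamma-condition. The largest R-order that a deterministic method can guarantee, on a ball whose radius does not depend on the operator, with one value of $F$ and $s\ge2$ values of $F'$ per step is exactly $2s$. The method may have unlimited memory, be nonstationary and choose its points adaptively. For $s\ge3$ it may also arrange the evaluations within a step adaptively; for $s=2$ the arrangement is fixed. We also find the maximal order for $p$ values of $F$ and $q\ge3p$ values of $F'$ per step. In all these cases it is attained without memory.

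**AMS Subject Classification.** 65J15, 65H10, 65Y20, 49M15.

**Key Words.** Banach space, King–Werner method, method with memory, gamma-type condition, R-order, lower bound, quadrature.

## 1. Introduction

We study how fast a simple zero $x^*$ of an equation

$$(1.1)\quad F(x)=0$$

in a real Banach space $X$ can be approximated from values of $F$ and of its Fréchet derivative $F'$.

Argyros and Hilout [1] considered, under a gamma-type condition, the method of King [8] and Werner [11]:

$$(1.2)\quad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n),\quad y_{n+1}=x_{n+1}-F'(z_n)^{-1}F(x_{n+1}),\quad z_n=\frac{x_n+y_n}{2}.$$

It needs as many evaluations as Newton's method, and has R-order $1+\sqrt2$ [11]. In [1] it is derived from the identity

$$(1.3)\quad 0=F(x)+\int_0^1F'(x+t(x^*-x))\,dt\,(x^*-x).$$

The left endpoint rule in (1.3) gives Newton's method. The midpoint rule is more accurate, but its node depends on $x^*$. Method (1.2) predicts this node with the derivative kept from the previous step.

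This suggests a way to improve (1.2). The two rules are the one-node Radau and Gauss rules. With $s$ nodes, their remainders in (1.3) have orders $2s$ and $2s+1$ in $\|x-x^*\|$. One may therefore expect memory to give an order above $2s$ for every $s$, as it does for $s=1$.

We show that in infinite dimension this fails for every $s\ge2$. Consider deterministic methods with $p$ values of $F$ and $q$ values of $F'$ per step, whose order is guaranteed on a ball of fixed radius for all operators satisfying Smale's gamma-condition. Suppose that $q\ge3p$, or that $(p,q)=(1,2)$ and the arrangement of the evaluations is fixed. Then the maximal R-order, with or without memory, is

$$(1.4)\quad (2s)^{p-j}(2s+2)^{j},\qquad\text{where } q=sp+j,\quad 0\le j<p.$$

This is Corollary 2.9. It follows from a lower bound on every error of the method (Theorem 2.7), which is the main result.

The closest earlier result known to us is due to Woźniakowski [12]. In dimension at least two, memory does not raise the order in a class of stationary methods that evaluate $F$ and its derivatives together at the iterates. Method (1.2) shows that this conclusion can fail when $F$ and $F'$ are evaluated at different points, which is the case treated here. Brent, Winograd and Wolfe [3] bounded the order of scalar methods with memory. Colbrook's proof of the Kung–Traub conjecture [5] and Castro Marín's bounds for systems [4] concern methods without memory, and are exponential in the number of evaluations.

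For scalar equations, order $2s$ was attained by Jarratt [7] for $s=2$ and by Brent [2] for all $s$. We include a Banach space version to show that our bound is sharp.

Two ideas in the proof are classical: perturbing $F$ by polynomials that the data do not detect [3], [12], and hiding each perturbation in a new direction [9] (see also [6]). What we add is a way to measure how much the old derivatives reveal, and an analysis of the quadrature nodes showing that any gain from this knowledge was paid for in an earlier step.

## 2. Analysis of the maximal order of Newton-type methods with memory

We write $U(x,r)$ for the open ball with center $x$ and radius $r$. Fix $\gamma>0$. The following condition is due to Smale [10].

**Definition 2.1.** *An analytic operator $F:D\subseteq X\to X$, with $D$ open, belongs to $\mathcal F(\gamma)$ if it has a zero $x^*$ such that $F'(x^*)$ is invertible, $U(x^*,1/\gamma)\subseteq D$, and*

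$$(2.1)\quad \|F'(x^*)^{-1}F^{(j)}(x^*)\|\le j!\,\gamma^{j-1}\qquad(j\ge2).$$

Summing the Taylor series gives $\|F'(x^*)^{-1}F'''(x)\|\le6\gamma^2(1-\gamma\|x-x^*\|)^{-4}$ on $U(x^*,1/\gamma)$. So these operators satisfy the $\gamma$-conditions of [1] there, and our lower bounds also hold for that wider class.

**Definition 2.2.** *A method is a deterministic rule which, given $x_0$ and all answers received so far, announces an approximation and requests either $F(w)$ or the whole operator $F'(w)$ at a point $w$ of its choice. It breaks down if $w\notin D$ or the rule is undefined.*

*Let the requests be grouped into steps, and let $x_n$ be the approximation announced after $n$ steps. The method guarantees R-order $\lambda>1$ if there is $r>0$ with the following property. For every $F\in\mathcal F(\gamma)$ and $x_0\in U(x^*,r)$, the method does not break down, and $\|x_n-x^*\|\le A\theta^{\lambda^n}$ for some $A>0$ and $\theta\in(0,1)$, which may depend on $F$ and $x_0$.*

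Given a method and $r>0$, we build an operator while the method runs. After a translation and a scaling of the norm, we may take $x_0=0$ and $\gamma=2$. Fix $0<\kappa\le1/24$ with $6\kappa<r$. Number the requests $N=0,1,\dots$. Let $w_N$ be the point of request $N$, and $\hat x_N$ the approximation announced with it.

At stage $N$ we choose a functional $\xi_N$, a vector $v_N$ and a number $a_N$. A *polynomial* means a real polynomial $P$ in the functionals chosen so far. We write $|P|$ for the sum of the absolute values of its coefficients, so that $|PQ|\le|P||Q|$. We write $P^*$ for its value when each $\xi_i$ is replaced by $a_i$. We call $P$:

- *normalized* if $P^*=1$;
- *invisible* if $P(w)=0$ for each answered request $F(w)$, and $P'(w)=0$ for each answered request $F'(w)$;
- a *separator* if $P(w)=0$ for each answered request $F'(w)$.

Once $w_N$ and $\hat x_N$ are known, stage $N$ has three parts.

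**(a)** Choose an invisible $P_N$ with $|P_N|=\kappa2^{-N}$ for which $|P_N^*|/|P_N|$ is at least half the supremum of this ratio over all nonzero invisible polynomials. Set $a_N=P_N^*$.

**(b)** Let $E$ be the span of the $v_i$ $(i<N)$ and the $w_i,\hat x_i$ $(i\le N)$. Choose $\xi_N$ and $v_N$ with

$$\|\xi_N\|\le1,\quad\|v_N\|\le3,\quad\xi_N(v_N)=1,\quad\xi_N|_E=0,\quad\xi_i(v_N)=0\ \ (i<N).$$

**(c)** Answer the request using the operator $x\mapsto x-\sum_{i\le N}P_i(x)v_i$.

The supremum in (a) is at most $1$, since all $|a_i|\le1$. It equals $1$ for $N=0$. Afterwards it is at least $a_{N-1}^2$, because $\xi_{N-1}^2$ is invisible. Hence $a_N\ne0$.

Part (b) is possible when $\dim X=\infty$. Take finitely many functionals of norm one whose largest modulus at each $e\in E$ is at least $\|e\|/2$. Take $v_N$ of norm $3$ annihilated by them and by the earlier $\xi_i$. Then $\|v_N+e\|\ge\max\{\|e\|/2,\,3-\|e\|\}\ge1$ for $e\in E$, and the Hahn–Banach theorem gives $\xi_N$.

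If the rule becomes undefined or $w_N\notin U(0,1)$, we stop, and the sums below are finite.

**Lemma 2.3.** *The operator $F(x)=x-\sum_NP_N(x)v_N$ on $D=U(0,1)$ belongs to $\mathcal F(2)$, with zero $x^*=\sum_Na_Nv_N$ and $\|x^*\|<r$. The answers in (c) are the true answers for $F$, and*

$$(2.2)\quad \|\hat x_i-x^*\|\ge|a_N|\qquad(i\le N).$$

**Proof.** We have $\sum|P_N|\,\|v_N\|\le6\kappa\le1/4$. So $F$ is analytic on $D$, and $\|x^*\|\le6\kappa$. Since $\xi_N(x^*)=a_N$, we have $P_N(x^*)=a_N$ and $F(x^*)=0$.

A monomial $M$ of degree $d$ in the $\xi_i$ satisfies

$$\|M^{(j)}(x)\|/j!\le\binom dj\|x\|^{d-j}\le(1-\|x\|)^{-j}.$$

Therefore $\|F'(x^*)-I\|\le1/3$, and for $j\ge2$,

$$\|F'(x^*)^{-1}F^{(j)}(x^*)\|/j!\le\tfrac38\left(\tfrac43\right)^j\le2^{j-1}.$$

Terms added after a request are invisible, so they do not change its answer. Finally, $\xi_N(x^*-\hat x_i)=a_N$ gives (2.2). $\diamond$

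It remains to bound $|a_N|$ from below. Assume that the method never makes more than $K$ consecutive requests for $F'$. A *block* consists of a request for $F$, numbered $N$, and the requests $F'(z_1),\dots,F'(z_k)$, $0\le k\le K$, made before the next request for $F$.

For $0<u\le1$, we consider three states that may hold at the start of a block. In them, $P$ is a normalized invisible polynomial and $\sigma$ is a normalized separator.

- State $\mathrm I(u)$: there is $P$ with $|P|\le u^{-1}$.
- State $\mathrm{II}(u)$: there are $P,\sigma$ with $|P|\le u^{-1}$ and $|\sigma|\le u^{-1/2}$.
- State $\mathrm{III}(u)$: there are $P,\sigma$ with $|P|\le u^{-6}$ and $|\sigma|\le u^{-5}$.

A polynomial $Q$ has *weight* $w$ if $|Q|\le C^{N+1}u^{-w}$, with $C$ depending only on $K$ and $\kappa$. We write $\mathrm{Inv}_j(w)$ if a normalized invisible polynomial of weight $w$ exists after request $N+j$ has been answered. We write $\mathrm{Sep}_j(w)$ for the same statement about separators. Set

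$$\tau=\xi_N/a_N,\qquad\eta_j=\xi_{N+j}/a_{N+j}\quad(1\le j\le k).$$

By (a), $\tau$ has weight $1$ in states I and II, and weight $6$ in state III. By (b), it vanishes at $w_0,\dots,w_N$. So every polynomial in the ideal generated by $\tau^2$ and $\tau\sigma$ is invisible to requests $0,\dots,N$.

Similarly, $\eta_j$ vanishes at all requested points up to and including $z_j$, and $\mathrm{Inv}_{j-1}(w)$ implies that $\eta_j$ has weight $w$. Using $\eta_j$ and $\eta_j^2$, we obtain

$$(2.3)\quad \mathrm{Inv}_{j-1}(w)\ \Longrightarrow\ \mathrm{Sep}_j(w)\ \text{ and }\ \mathrm{Inv}_j(2w).$$

Our constants must not depend on the points $z_i$, and we ensure this by compactness. The *configuration* of a block consists of the numbers

$$t_i=\tau(z_i),\qquad b_i=\sigma(z_i),\qquad h=\eta_{k-1}(z_k),$$

as far as they are defined. Regard each as a point of the compact line $\mathbb R\cup\{\infty\}$, and fix a point of the product space, called the *center*.

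For configurations near the center we exhibit polynomials of bounded degree in $\tau,\sigma,\eta_j$. Their coefficients are continuous in the configuration, and their values at $\tau=\sigma=\eta_j=1$ are nonzero at the center. After normalization, the coefficients are thus bounded on a neighborhood of the center. A finite subcover gives a uniform constant. **All case distinctions in the next three proofs refer to the center.**

The *factor* of $t_i$ is $\tau-t_i$ if $t_i$ is finite at the center. Otherwise it is $1-\tau/t_i$, which is the constant $1$ at the center. The factor of $b_i$ is defined in the same way, in the variable $\sigma$.

Let $\Pi_d$ be the space of polynomials in one variable of degree at most $d$. We use two facts about orthogonality on $[0,1]$, with respect to $dt$ or $t\,dt$.

**(O1)** If $0\ne\omega\perp\Pi_d$, then $\omega$ has at least $d+1$ zeros in $(0,1)$. In particular, $\omega\notin\Pi_d$.

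**(O2)** If $l$ has degree one, $l\omega\perp\Pi_d$ and $\omega\perp1$, then $\omega\perp\Pi_{d+1}$.

The first is the usual count of sign changes. The second holds because $1$ and $l\,\Pi_d$ span $\Pi_{d+1}$.

**Lemma 2.4.** *In state $\mathrm I(u)$, either $\mathrm{Inv}_k(2k+2)$ and $\mathrm{Sep}_k(k+1)$ hold, or $k\ge2$ and $\mathrm{Inv}_k(2k)$ holds.*

**Proof.** Let $l_i$ be the factor of $t_i$, and put $\omega_j=l_1\cdots l_j$, $\omega_0=1$. Orthogonality refers to $t\,dt$.

For $g\in\Pi_d$, the polynomial $\int_0^\tau t\,g(t)\omega_j(t)\,dt$ is divisible by $\tau^2$ and has zero derivative at $z_1,\dots,z_j$. So $\omega_j\not\perp\Pi_d$ implies $\mathrm{Inv}_j(j+d+2)$. By (O1), $\mathrm{Inv}_k(2k+2)$ always holds.

If $\omega_k(1)\ne0$, the separator $\tau\omega_k(\tau)$ gives $\mathrm{Sep}_k(k+1)$. This covers $k=0$. If $\omega_{k-1}\not\perp1$, then $\mathrm{Inv}_{k-1}(k+1)$ holds, and (2.3) gives $\mathrm{Sep}_k(k+1)$. This covers $k=1$.

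Now let $k\ge2$, $\omega_k(1)=0$ and $\omega_{k-1}\perp1$. Suppose that $\omega_k\perp\Pi_{k-2}$. Then $\omega_k$ has $k$ zeros in $(0,1]$, so $l_k$ is nonconstant. By (O2), $\omega_{k-1}\perp\Pi_{k-1}$, contrary to (O1). Hence $\omega_k\not\perp\Pi_{k-2}$, which gives $\mathrm{Inv}_k(2k)$. $\diamond$

A separator allows us to remove the factor $t$ from the integrand.

**Lemma 2.5.** *In state $\mathrm{II}(u)$ the following hold.*

*(i) If $k=1$, then $\mathrm{Inv}_1(3)$ and $\mathrm{Sep}_1(3/2)$.*

*(ii) If $k=2$, then either $\mathrm{Inv}_2(4)$ and $\mathrm{Sep}_2(2)$, or $\mathrm{Inv}_2(3)$ and $\mathrm{Sep}_2(5/2)$.*

*(iii) If $k\ge3$, then either $\mathrm{Inv}_k(2k)$ and $\mathrm{Sep}_k(k)$, or $\mathrm{Inv}_k(2k-2)$.*

**Proof.** Orthogonality now refers to $dt$. Call $z_i$ *near* if $b_i=1$ at the center, and *far* otherwise. Let $l_i$ be the factor of $t_i$ if $z_i$ is near, and let $l_i=1$ if it is far. Put $\omega_j=l_1\cdots l_j$.

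Let $\Phi_j$ be the product of the factors of $b_i$ over the far points with $i\le j$. Let $Y_j$ be the product of $1-\sigma/b_i$ over the near points with $i\le j$. For $g\in\Pi_d$, put $\varphi(\tau)=\int_0^\tau g\,\omega_j$, and consider

$$(2.4)\quad \Phi_j^2\,\big[\varphi(\tau)-\varphi'(0)\,\tau Z\big],\qquad Z=Y_j^2\ \text{ or }\ Z=(1-\sigma)Y_j^2,$$

$$(2.5)\quad \Phi_j\,\big[\omega_j(\tau)-\omega_j(0)(1-\sigma)Y_j\big].$$

Polynomial (2.4) lies in the ideal generated by $\tau^2$ and $\tau\sigma$, and has zero derivative at $z_1,\dots,z_j$. So it is invisible after the answer at $z_j$. Polynomial (2.5) is a separator at that time.

Take $Z=Y_j^2$ if one of $z_1,\dots,z_j$ is near, and the second choice otherwise. Then $Z(1)=0$ at the center. There, the values of (2.4) and (2.5) at $\tau=\sigma=1$ are nonzero multiples of $\int_0^1g\,\omega_j$ and of $\omega_j(1)$.

Let $\nu$ of the points $z_1,\dots,z_j$ be near. Then (2.4) has weight $(j-\nu)+(\nu+d+1)$ if $\nu\ge1$, and $j+\max\{d+1,3/2\}$ if $\nu=0$. Polynomial (2.5) has weight $(j-\nu)/2+\max\{\nu,(\nu+1)/2\}$. Therefore

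$$(2.6)\quad \omega_j\not\perp\Pi_d\ \Longrightarrow\ \mathrm{Inv}_j(j+d+1),\qquad\text{provided }\nu\ge1\text{ or }d\ge1,$$

$$(2.7)\quad \omega_j(1)\ne0\ \Longrightarrow\ \mathrm{Sep}_j(j),\qquad\text{provided }j\ge1.$$

*The first point.* The polynomial $\tau\sigma$ gives $\mathrm{Inv}_0(3/2)$, so (i) follows from (2.3). In fact $\mathrm{Inv}_1(5/2)$ holds whenever $k\ge1$. If $\omega_1(1)\ne0$, multiply $\eta_1$ by the separator from (2.7). If $\omega_1(1)=0$, then $z_1$ is near and $\omega_1\not\perp1$, so (2.6) applies.

*For $k\ge2$, $\mathrm{Inv}_k(2k)$ always holds.* If $\omega_k\not\perp\Pi_{k-1}$, use (2.6). Otherwise all $l_i$ are nonconstant by (O1), so all points are near. By (O2) and (O1), $\omega_{k-1}\not\perp1$. Then (2.6) gives $\mathrm{Inv}_{k-1}(k)$, and we apply (2.3).

In view of (2.7), we may assume from now on that $\omega_k(1)=0$. In particular, some point is near.

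*The case $k=2$.* From $\mathrm{Inv}_1(5/2)$ we get $\mathrm{Sep}_2(5/2)$. If $\omega_2\not\perp1$, then (2.6) gives $\mathrm{Inv}_2(3)$. Otherwise the zeros of $\omega_2$ are $1/3$ and $1$. Then $z_1$ is near and $\omega_1\not\perp1$, so $\mathrm{Inv}_1(2)$ and $\mathrm{Sep}_2(2)$ hold. This proves (ii).

*The case $k\ge3$.* If $\omega_k\not\perp\Pi_{k-3}$, then (2.6) gives $\mathrm{Inv}_k(2k-2)$. So let $\omega_k\perp\Pi_{k-3}$. Then $\omega_k$ has at least $k-1$ zeros in $(0,1]$, and at most one $l_i$ is constant. In particular, one of $z_1,z_2$ is near.

If $\omega_{k-1}\not\perp1$, then (2.6) and (2.3) give $\mathrm{Sep}_k(k)$. So let $\omega_{k-1}\perp1$. Two possibilities remain.

(α) $l_k$ is constant. Then $\omega_{k-1}\perp\Pi_{k-3}$.

(β) $l_k$ is nonconstant. Then $\omega_{k-1}\perp\Pi_{k-2}$ by (O2), so $\omega_{k-1}$ has $k-1$ zeros in $(0,1)$. Hence $\omega_{k-1}(1)\ne0$ and $t_k=1$.

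In both cases $l_1,\dots,l_{k-1}$ are nonconstant and $\omega_{k-1}\perp\Pi_{k-3}$. By (O2) and (O1), $\omega_{k-2}\not\perp1$. So (2.6) gives $\mathrm{Inv}_{k-2}(k-1)$, and $\eta=\eta_{k-1}$ has weight $k-1$.

In case (α), either $z_k$ is far or $t_k=\infty$. Multiplying $\eta$ by the factor of $b_k$ or of $t_k$, respectively, gives $\mathrm{Sep}_k(k)$.

In case (β), write $\omega=\omega_{k-1}$. If $h\ne1$ at the center, take

$$\eta-h\,\frac{\tau\,\omega(\tau)}{t_k\,\omega(t_k)},$$

divided by $h$ if $h=\infty$ at the center. This is a separator of weight $k$ with nonzero value, so $\mathrm{Sep}_k(k)$ holds.

If $h=1$ at the center, put $\alpha=2h/\omega(t_k)$ and $\beta=-\alpha h\,\omega'(t_k)/\omega(t_k)$, and take

$$(2.8)\quad \alpha\eta\Big[\omega(\tau)-\omega(0)\Big(1-\frac{\sigma}{b_k}\Big)Y_k\Big]-\eta^2+\beta\Big[\int_0^\tau\omega-\omega(0)\,\tau Y_k^2\Big].$$

Each of the three terms is invisible to all requests before $z_k$. The derivative at $z_k$ is

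$$\big(\alpha\omega(t_k)-2h\big)\eta'+\big(\alpha h\,\omega'(t_k)+\beta\omega(t_k)\big)\tau'=0.$$

At the center, the value of (2.8) is $2-1+\beta\int_0^1\omega=1$. Since $k\ge3$, we have $(k+1)/2\le k-1$ and $k+1\le2k-2$. So (2.8) has weight $2k-2$, and $\mathrm{Inv}_k(2k-2)$ holds. $\diamond$

The second alternative in (ii) leads to state III. We need the next lemma only for methods with two derivatives per step.

**Lemma 2.6.** *In state $\mathrm{III}(u)$ with $k=2$, either $\mathrm{Inv}_2(32)$ and $\mathrm{Sep}_2(16)$ hold, or $\mathrm{Inv}_2(21)$ holds.*

**Proof.** We keep the notation of the last proof, but $\tau$ and $\sigma$ now have weights $6$ and $5$. In (2.4) take $j=2$ and $Z=(1-\sigma)Y_2^2$, and let $g$ be the polynomial $\omega_2$ at the center. The weight is

$$10(2-\nu)+\max\{12\nu+6,\,10\nu+11\}=31,$$

so $\mathrm{Inv}_2(32)$ always holds.

Write $(t,b)=(t_1,b_1)$. For blocks with $t=b=0$, the polynomial $\tau\sigma$ gives $\mathrm{Inv}_1(11)$, and (2.3) finishes the proof. For all other blocks, the polynomials

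$$G_1=\sigma(\sigma-b)^2,\quad G_2=2t(\sigma^2-2b\sigma)+b^2\tau,\quad G_3=\tau(2\tau-3t),\quad G_4=(b\tau-t\sigma)^2$$

are nonzero. Each $\tau G_i$ lies in the ideal generated by $\tau^2$ and $\tau\sigma$, and has zero gradient at $(t,b)$. The weights of the $\tau G_i$ are $21,16,18,18$.

Scale the coefficient vector of each $G_i$ to length one, and adjoin these vectors to the configuration. The center now ranges over the compact closure of the set of such configurations.

If $G_2(1,1)\ne0$ at the center, we get $\mathrm{Inv}_1(16)$, hence $\mathrm{Sep}_2(16)$. This includes the case $(t_1,b_1)=(1,1)$. If $\omega_2(1)\ne0$, then (2.5) is a separator of weight $15$. So we may assume that $G_2(1,1)=0$ and $(t_2,b_2)=(1,1)$ at the center.

We claim that the jets $(G_i,\partial_\tau G_i,\partial_\sigma G_i)$ at $(1,1)$ then span $\mathbb R^3$. Let configurations tend to the center.

Suppose first that $b$ has a finite limit. The condition on $G_2$ forces $b^2/t\to4b-2$. Up to nonzero scalars, the limits of $G_2,G_3,G_4$ are therefore

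$$\sigma^2-2b\sigma+(2b-1)\tau,\qquad\tau\big((8b-4)\tau-3b^2\big),\qquad\big((4b-2)\tau-b\sigma\big)^2.$$

Their jets are

$$(0,\ 2b-1,\ 2-2b),\qquad\big((3b-2)(2-b),\ 16b-8-3b^2,\ 0\big),\qquad(3b-2)\,(3b-2,\ 8b-4,\ -2b).$$

The determinant is $2b(3b-2)^2(3b^2-4b+2)$, whose real zeros are $0$ and $2/3$. At these two values we use $G_1,G_2,G_3$. Their jets are proportional to $(1,0,3)$, $(0,-1,2)$, $(1,2,0)$ for $b=0$, and to $(1,0,7)$, $(0,1,2)$, $(0,1,0)$ for $b=2/3$. Both triples are independent.

If $b\to\infty$, the condition on $G_2$ forces $t/b\to1/4$. The limits of $G_2,G_3,G_4$ are proportional to $\tau-\sigma$, $\tau$ and $(4\tau-\sigma)^2$. Their jets $(0,1,-1)$, $(1,1,0)$, $(9,24,-6)$ are independent. The claim follows.

Multiplication by $\tau$ acts invertibly on jets at $(1,1)$. So, near the center, a combination of three of the $\tau G_i$ with continuous coefficients has jet $(1,0,0)$ at $(t_2,b_2)$. It gives $\mathrm{Inv}_2(21)$. $\diamond$

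The three lemmas combine into the lower bound.

**Theorem 2.7.** *Let $X$ be an infinite-dimensional real Banach space, $x_0\in X$ and $\gamma,r>0$. Consider a method that never makes more than $K$ consecutive requests for $F'$. There is $F\in\mathcal F(\gamma)$ with $\|x_0-x^*\|<r$ for which either the method breaks down, or every approximation $\hat x$ announced after $n$ values of $F$ and $m$ values of $F'$ satisfies*

$$(2.9)\quad \gamma\|\hat x-x^*\|\ge\exp\Big(-C\,(2s)^n\big(1+\tfrac1s\big)^{m-sn}\Big)\qquad\text{for every integer }s\ge3.$$

*If $K=2$, the same statement holds with (2.9) replaced by*

$$(2.10)\quad \gamma\|\hat x-x^*\|\ge\exp(-C\,4^n).$$

*The constant $C$ depends only on $K$ and $\gamma r$.*

**Proof.** Take $F$ from Lemma 2.3, and suppose that the method does not break down. At most $K$ requests precede the first block. By the lower bound on the supremum in (a), that block starts in a state $\mathrm I(u)$ with $u$ depending only on $K$ and $\kappa$.

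At the end of a block, $\mathrm{Inv}_k(w)$ gives state $\mathrm I(cu^w)$. Together with $\mathrm{Sep}_k(w/2)$, it gives state $\mathrm{II}(cu^w)$. Here $0<c\le1$ and $\log(1/c)=O(N+1)$.

Let $s\ge3$, $\rho=1+1/s$ and $M_k=2s\rho^{k-s}$. Assign the potential $\Lambda=\rho\log(1/u)$ to state $\mathrm I(u)$, and $\Lambda=\log(1/u)$ to state $\mathrm{II}(u)$. Up to an additive term $O(N+1)$, Lemmas 2.4 and 2.5 show that a block multiplies the potential by one of the following factors.

| Initial state | Ending in II | Ending in I |
|---|---|---|
| I | $(2k+2)/\rho$ | $2k$ (only for $k\ge2$) |
| II, $k=0$ | $2$ | |
| II, $k=1$ | $3$ | |
| II, $k=2$ | $4$ | $3\rho$ |
| II, $k\ge3$ | $2k$ | $(2k-2)\rho$ |

For the second row we used Lemma 2.4, since $\mathrm{II}(u)$ implies $\mathrm I(u)$.

Bernoulli's inequality gives $M_k\ge2k$ for every integer $k\ge0$. Also $M_{k+1}=\rho M_k$ and $M_0>2s/e>2$. Moreover $M_1>3$, since $M_1=27/8$ for $s=3$ and $M_1>2(s+1)/e$ in general. So each entry of the table is at most $M_k$.

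Let $\Lambda_i$ be the potential after $i$ blocks, and let block $i$ contain $k_i$ derivative requests. Then

$$\Lambda_i\le M_{k_i}\Lambda_{i-1}+O(i).$$

Since every $M_k\ge2$ and $\sum i2^{-i}<\infty$, it follows that $\Lambda_n=O(M_{k_1}\cdots M_{k_n})$.

Let $N$ be the number of the $(n+1)$-st request for $F$. Then $N=O(n+1)$ and $k_1+\dots+k_n\le m+K$. By (a),

$$|a_N|\ge\kappa\,2^{-N-1}\exp(-\Lambda_n).$$

Now (2.2) gives (2.9).

If $K=2$, add dummy requests for $F'(x_0)$ so that every block has $k=2$, and build $F$ for the resulting method. Assign the potentials $\frac32\log(1/u)$, $\log(1/u)$ and $8\log(1/u)$ to states I, II and III. Omitting the factors $c$, Lemmas 2.4–2.6 give the transitions

$$\begin{aligned}\mathrm I(u)&\to\mathrm{II}(u^6)\ \text{ or }\ \mathrm I(u^4),\\ \mathrm{II}(u)&\to\mathrm{II}(u^4)\ \text{ or }\ \mathrm{III}(u^{1/2}),\\ \mathrm{III}(u)&\to\mathrm{II}(u^{32})\ \text{ or }\ \mathrm I(u^{21}).\end{aligned}$$

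Each multiplies the potential by at most $4$. Hence $\Lambda_n=O(4^n)$, and (2.10) follows as before. $\diamond$

We next describe a method without memory that matches these bounds. Let $0=\theta_1<\dots<\theta_s<1$ be the Radau nodes, for which the interpolatory quadrature rule on $[0,1]$ is exact on $\Pi_{2s-2}$. Let $L_{k,1},\dots,L_{k,k}$ be the Lagrange basis for $\theta_1,\dots,\theta_k$.

Given $x$, start from the constant curve $c_1\equiv x$. For $k=1,\dots,s$, compute

$$(2.11)\quad J_k=F'(c_k(\theta_k)),\qquad R_k=F(x)+\sum_{j\le k}\Big(\int_0^1L_{k,j}\Big)J_j\,c_k'(\theta_j),$$

and, if $k<s$,

$$(2.12)\quad c_{k+1}(\theta)=c_k(\theta)-\prod_{j\le k}\frac{\theta-\theta_j}{1-\theta_j}\;J_1^{-1}R_k.$$

The next iterate is

$$(2.13)\quad x^+=c_s(1)-\Big(\sum_{j\le s}L_{s,j}(1)J_j\Big)^{-1}R_s.$$

This step uses one value of $F$ and $s$ values of $F'$.

**Lemma 2.8.** *There are $r,A>0$, depending only on $s$ and $\gamma$, such that for $F\in\mathcal F(\gamma)$ and $x\in U(x^*,r)$ the step (2.11)–(2.13) is well defined and $\|x^+-x^*\|\le A\|x-x^*\|^{2s}$.*

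**Proof.** Replacing $F$ by $F'(x^*)^{-1}F$ does not change the step, so let $F'(x^*)=I$. Each derivative of $F$ is then bounded on $U(x^*,1/(2\gamma))$ in terms of $\gamma$ and its order. Put $\varepsilon=\|x-x^*\|$. We show by induction that

$$c_k(0)=x,\qquad c_k^{(i)}=O(\varepsilon^i)\ \text{ on }[0,1]\ \ (i\ge1),\qquad c_k(1)-x^*=O(\varepsilon^k).$$

This is clear for $k=1$. Assume it for $k$. By the chain rule, the $i$-th derivatives of $F\circ c_k$ and $F'\circ c_k$ are $O(\varepsilon^i)$. By (2.12), $J_j=F'(c_k(\theta_j))$ for $j\le k$. So the sum in (2.11) is a $k$-node interpolatory rule for $\int_0^1(F\circ c_k)'$, and

$$R_k=F(c_k(1))+O(\varepsilon^{k+1})=c_k(1)-x^*+O(\varepsilon^{k+1}).$$

Since $J_1^{-1}=I+O(\varepsilon)$, we get $c_{k+1}(1)-x^*=O(\varepsilon^{k+1})$. The correction in (2.12) vanishes at $0$, has degree $k$ and has size $O(\varepsilon^k)$. This completes the induction.

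Let $y=c_s(1)$. Exactness of the Radau rule gives $R_s=F(y)+O(\varepsilon^{2s})$. The operator inverted in (2.13) extrapolates $F'\circ c_s$ from $s$ nodes, so it equals $F'(y)+O(\varepsilon^s)$. Since $y-x^*=O(\varepsilon^s)$, we obtain $x^+-x^*=O(\varepsilon^{2s})$. $\diamond$

**Corollary 2.9.** *Let $X$ be an infinite-dimensional real Banach space. Consider methods that use $p\ge1$ values of $F$ and $q$ values of $F'$ in each step. Assume that $q\ge3p$, or that $(p,q)=(1,2)$ and $F$ is requested in the same position in every step. Then the largest R-order that can be guaranteed in the sense of Definition 2.2 is (1.4), and a method without memory attains it. For $p=1$ and $q=s$ it equals $2s$.*

**Proof.** Let $\lambda$ be the number (1.4). If $q\ge3p$, apply Theorem 2.7 with $K=2q$ and $s=\lfloor q/p\rfloor$. After $n$ steps, (2.9) reads $\gamma\|x_n-x^*\|\ge\exp(-C\lambda^n)$. In the remaining case, (2.10) gives the same bound. Since $r$ was arbitrary, no larger order can be guaranteed.

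Conversely, compose $p-j$ steps (2.11)–(2.13) with $s$ nodes and $j$ such steps with $s+1$ nodes. By Lemma 2.8, this method guarantees R-order $\lambda$. $\diamond$

**Remark 2.10.** Method (1.2) shows that the value $2s$ is wrong for $s=1$, and the proof shows where the exception arises. Rule (2.6) is not available for $j=d=0$: before the first derivative of a block, we have weight $3/2$ instead of $1$. This reflects the prediction $y_n$ in (1.2). Once one near point has been used, (2.6) holds without loss.

**Remark 2.11.** Infinite dimension is used only in part (b) of the construction. In Euclidean $\mathbb R^d$, that part can be carried out while $3(N+1)\le d$. So (2.9) also holds there as long as $3(n+m+K+1)\le d$. We do not determine the asymptotic order in a fixed finite dimension, for randomized methods, or in the other cases with $q<3p$.

**Example 2.12.** For $s=2$ the Radau nodes are $0$ and $2/3$, and (2.11)–(2.13) reduce to Jarratt's method [7]:

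$$x^+=x-\tfrac12(3J_2-J_1)^{-1}(3J_2+J_1)J_1^{-1}F(x),\qquad J_1=F'(x),\quad J_2=F'\big(x-\tfrac23J_1^{-1}F(x)\big).$$

For $s=3$ the nodes are $0$ and $(6\pm\sqrt6)/10$, and the order is $6$. By Corollary 2.9, in an infinite-dimensional real Banach space, no deterministic change of the evaluation points and no reuse of earlier values can raise these guaranteed orders $4$ and $6$.
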